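# The Price of Public Iterates: Bit Lower Bounds for Differential Compression with Identical Nonconvex Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—In differential compression decentralized gradient descent (DC-DGD), each node evaluates its gradient at the sum of the compressed messages it has sent. Its iterates are therefore public: they can be rebuilt from the transmitted bits. We study what this design costs. Suppose that all nodes hold the same $L$-smooth nonconvex objective on $\mathbb R^d$ with initial gap at most $\Delta$, make at most $Q$ queries, and keep every query within distance $r\ge0$ of a public point. Put $K=\Delta/(\epsilon(r+\epsilon/L))$. For every fixed $\gamma>0$, large $K$ and $d\ge K^\gamma\ln(QK)$, we prove that finding an $\epsilon$-stationary point takes $\Omega(dK)$ bits in the worst case, whatever the compressor. A simple method with $O(1+L\Delta/\epsilon^2)$ queries matches the bound. In this regime, exactly public iterates cost $\Theta(dL\Delta/\epsilon^2)$ bits on problems that private iterates solve without communication. The proof uses a recursive hard function, which allows the dimension to be an arbitrarily small power of $K$.**

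## I. Introduction

Consider $n$ nodes of a connected network that jointly solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where node $i$ can query the value and gradient of a smooth, possibly nonconvex function $f_i$. The goal is an *$\epsilon$-stationary point*, that is, a point with $\|\nabla f(x)\|\le\epsilon$.

Zhang, Liu, Zhu and Bentley [1] proposed DC-DGD, a compressed form of decentralized gradient descent [2]. With a consensus matrix $\mathbf W$, a step-size $\alpha$ and a compressor $\mathcal C$, it starts from $x_{i,0}=0$ and runs

$$x_{i,t+1}=x_{i,t}+\mathcal C\Big(\sum_j[\mathbf W]_{ij}x_{j,t}-x_{i,t}-\alpha\nabla f_i(x_{i,t})\Big).\tag{2}$$

Only the output of $\mathcal C$ is transmitted. The rate given in [1] for the squared gradient norm is $O(T^{-2/3})$, which corresponds to $O(\epsilon^{-3})$ iterations. The stated aim of [1] is the lowest communication cost, and it designs hybrid compressors for that purpose.

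One feature of (2) is singled out in [1, Section III-A]. The gradient is taken at the inexact copy, which is a sum of transmitted messages, and the authors argue that this does not hurt convergence. However, it also means that a node must transmit in order to move.

A better code might make this cheap. It could send far fewer than $d$ bits per step, tolerate errors that later steps repair, and exploit the whole history. Oracle lower bounds do not rule this out, since they count queries and not bits. We therefore ask: *how many bits does an algorithm need merely because its iterates are public?*

Let $L$ be the smoothness constant, $\Delta$ the initial gap, $Q$ the query budget, and $r$ the allowed distance from a query to a public point. Define

$$K=\frac{\Delta}{\epsilon\,(r+\epsilon/L)}.\tag{3}$$

Our contributions are as follows.

- We prove that $\Omega(dK)$ bits are necessary, even when $f_1=\dots=f_n$, provided that $K$ is large and $d\ge K^\gamma\ln(QK)$ for a fixed $\gamma>0$. The compressor may be biased, have memory and use shared randomness. Under the weaker condition $d\ge(\ln K)^2\ln(QK)$, the bound is $dK^{1-o(1)}$.
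- We give a matching $O(dK)$-bit algorithm for identical objectives. For $r=0$ it extends to different objectives on any fixed network, with an additive cost for the initial gradients. Hence, in the above regime, the $\epsilon^{-3}$ cost of DC-DGD can be lowered to $\epsilon^{-2}$, and no further while the iterates stay exactly public.

Section II defines public iterates and reviews earlier bounds. Section III states and proves the lower bound. Section IV gives the matching algorithm, and Section V concludes.

## II. Related Works

We first isolate a property shared by many compression algorithms. We then discuss the known lower bounds.

### A. Algorithms with Public Iterates

An *algorithm* has a random seed $\xi$, independent of the objectives, which contains all its coins. It learns about the objectives only through queries, and makes at most $Q$ of them in total. Its output is any function of the seed and all the answers. Its *transcript* is the binary string obtained by concatenating its messages. Memory and computation are unrestricted.

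**Definition 1** (Public Iterates)**.** *A decoder $\mathcal D$ maps a seed and a binary string to a set of at most $Q$ points of $\mathbb R^d$. A string $\pi$ covers a run within $r$ if every query of the run is within distance $r$ of $\mathcal D(\xi,\pi)$. An algorithm is $r$-public if, for some decoder, its transcript always covers its run within $r$.*

The decoder has no access to the objectives. Any information it needs, including information carried by the timing of messages, must be written in the string.

**Example 1** (Differential Compression)**.** *With finitely encoded messages, DC-DGD [1] and DCD-PSGD [3] are $0$-public. The decoder adds up the messages of each node.*

**Example 2** (Server-Based Methods)**.** *If workers query a model computed from their uplink messages, as in [4], [5], the uplink alone covers the run within $0$. If they query models rebuilt from downlink messages, as in [6], the downlink alone does.*

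**Example 3** (Two-Copy Methods)**.** *ADC-DGD [7] and CHOCO-SGD [8] query an exact private copy and also maintain a compressed public one. Their transcripts cover a run within the largest distance between the two copies.*

### B. Existing Lower Bounds

Carmon et al. [9] proved that $\Omega(L\Delta/\epsilon^2)$ queries are necessary in sufficiently high dimension. The nonconvex bounds under compression in [6], [10], [11] use random sparsification as the compressor and concern zero-respecting algorithms. They do not constrain a freely designed code.

Bit lower bounds for arbitrary codes go back to Tsitsiklis and Luo [12]; see also [13]. Those bounds are for convex problems and are logarithmic in the accuracy. The polynomial bounds of [14]–[16] come from the difficulty of estimating a mean from noisy gradients, whereas our gradients are exact.

The closest result we know is due to Menart and Nikolov [17]. They consider nonsmooth convex optimization to accuracy $a$, through a proxy that passes at most $b$ bits about each batch of subgradients. They prove that $\Omega(\min\{d/(a^2b),\,d/\log(1/a)\})$ oracle calls are needed. Like us, they force the algorithm to pay $\Omega(d)$ bits for each hidden vector. Our result differs in three respects: 1) The objectives are smooth and nonconvex. 2) The string may be chosen after the run, and need only locate the queries to within $r$. 3) The number of hidden vectors and the number of queries may both far exceed $d$.

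We hide random directions behind flat regions of the function, as in [9], [18]. Our way of removing stationary points is inspired by the cancellation of critical points in Morse theory [19].

## III. The Cost of Public Iterates

We state the results in Section III-A, construct the hard function in Section III-B, and give the proofs in Section III-C.

### A. Main Results

**Assumption 1.** *The objective $f:\mathbb R^d\to\mathbb R$ satisfies:*

- *(Smoothness) $\nabla f$ is $L$-Lipschitz;*
- *(Initial gap) $f(0)-\inf f\le\Delta$.*

Write $\mathcal F$ for this class. Our hard functions also grow quadratically at infinity, so they meet the growth assumption of [1].

The main theorem says that a successful trajectory has no short description. It does not depend on a communication model.

**Theorem 1.** *There is an absolute constant $C>1$ with the following property. Let $L,\Delta,\epsilon>0$ and $r\ge0$, and let $h,Q,d$ be positive integers with*

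$$K\ge C^h,\qquad d\ge C\,h\,K^{1/h}\ln(QK).\tag{4}$$

*Then there is a distribution of $f$ on $\mathcal F$ such that, for every algorithm making at most $Q$ queries to $f$ and every decoder,*

$$\Pr\left[\begin{array}{c}\text{the output is }\epsilon\text{-stationary, and some string of}\\ \text{length at most }dK/C^h\text{ covers the run within }r\end{array}\right]\le\frac14 .$$

The integer $h$ trades the dimension against the constant. Two choices of it give the following bounds.

**Corollary 1.** *Let all nodes hold the same $f$. Suppose that an $r$-public algorithm makes at most $Q$ queries and, for each $f\in\mathcal F$, outputs an $\epsilon$-stationary point with probability at least $1/2$. Then for some $f\in\mathcal F$, its expected transcript length is at least*

- *$c_\gamma\,dK$, if $\gamma>0$, $K\ge K_\gamma$ and $d\ge K^\gamma\ln(QK)$, where $c_\gamma,K_\gamma>0$ depend only on $\gamma$;*
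- *$dK^{1-O(1/\ln\ln K)}$, if $K$ exceeds an absolute constant and $d\ge(\ln K)^2\ln(QK)$.*

For DC-DGD we can also bound the cost of each node separately.

**Corollary 2.** *Run (2) for $T$ iterations with $f_1=\dots=f_n=f$, using any consensus matrix, step-sizes and compressors. Let each message be a prefix-free codeword of at most $b$ bits, decodable given the seed and the sender's earlier messages. Put $Q=n(T+1)$.*

1. *Suppose (4) holds with $r=0$. If for each $f\in\mathcal F$ the output is $\epsilon$-stationary with probability at least $1/2$, then $nbT>dL\Delta/(C^h\epsilon^2)$.*
2. *Suppose (4) holds for a given $r$. If for each $f\in\mathcal F$, with probability at least $1/2$, the output is $\epsilon$-stationary and $\max_{i,j,t}\|x_{i,t}-x_{j,t}\|\le r$, then $bT>dK/C^h$.*

Note that with identical objectives and private iterates, every node can run gradient descent and send nothing. Thus these bounds cannot follow from any lower bound on the communication of unrestricted protocols. They measure the cost of publication alone. Quadratic examples cannot prove them either, because $d+1$ fixed gradient queries determine a quadratic.

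### B. The Hard Function

Fix the constants $\Lambda=2^{13}$ and $\theta=2^{-22}$. Let $N\ge1$ be an integer and put $M=2N$.

Fix a smooth $H:\mathbb R\to[0,1]$ with $H=0$ on $(-\infty,0]$, $H=1$ on $[1,\infty)$ and $0\le H'\le2$. Let $S$ be the convolution of $\min\{1,\max\{0,3(y-2\theta)\}\}$ with a fixed smooth probability density supported in $[-\theta,\theta]$. Then $0\le S\le1$, $0\le S'\le3$, and

$$S(y)=0\ \ (y\le\theta),\qquad S(y)=1\ \ (y\ge\tfrac12),\qquad y-S(y)\le3\theta\ \ (y\le\tfrac12).\tag{5}$$

The last property follows from $S(y)\ge\min\{1,\max\{0,3(y-3\theta)\}\}$. Put $\varphi(y)=\int_0^yS$, so that $0\le\varphi(y)\le|y|$.

**One frame.** A *frame* is an orthonormal family $u_1,\dots,u_M$ in a Euclidean space. For a point $z$ of that space, write $y_k=\langle u_k,z\rangle$ and define

$$
\begin{aligned}
\text{(Cutoff)}\quad&\chi(z)=H\big(3-\|z\|/\sqrt M\big),\\
\text{(Wells)}\quad&\Phi(z)=\chi(z)\sum_k\varphi(y_k),\\
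\text{(Residual)}\quad&G(z)=z-\sum_kS(y_k)u_k,\\
\text{(Gate)}\quad&\Gamma(z)=H\big(2-8\|G(z)\|\big),\\
\text{(Progress)}\quad&A(z)=\chi(z)\,H\Big(\frac1N\sum_kH(4y_k-2)-1\Big),\\
\text{(Next index)}\quad&m(z)=\min\{k:y_k\le\tfrac12\},
\end{aligned}
$$

with $m(z)=\infty$ if there is no such $k$. The following properties are immediate.

**(P1)** We have $\langle G,u_k\rangle=y_k-S(y_k)$ and $\|G(z)-z\|\le\sqrt M$. The Jacobian of $G$ has norm at most $2$.

**(P2)** We have $\Gamma=1$ where $\|G\|\le1/8$, and $\Gamma=0$ where $\|G\|\ge1/4$. Also $\|\nabla\Gamma\|\le32$.

**(P3)** On the open set $\{\|G\|<1/2\}$, no $y_k$ equals $1/2$, so $m$ is locally constant. On this set $|y_m|\le1/2$ whenever $m<\infty$.

**A tree of frames.** Split $\mathbb R^d=E_1\oplus\dots\oplus E_h$ orthogonally. Let $x^{(j)}$ be the component of $x$ in $E_j$, and put

$$s_j=(\Lambda M)^{(j-1)/2},\qquad z_j=x^{(j)}/s_j .$$

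Take the full $M$-ary tree whose root $o$ is at level $h$ and whose leaves are at level $1$. Denote the $k$-th child of a vertex $\nu$ by $\nu k$. Give each vertex $\nu$ at level $j$ a frame $u^\nu_1,\dots,u^\nu_M$ in $E_j$, with associated functions $\Phi_\nu,G_\nu,\Gamma_\nu,A_\nu,m_\nu$ of $z_j$.

For $\nu$ at level $j$, define functions of $z_1,\dots,z_j$ recursively by

$$P_\nu=\Phi_\nu(z_j)+R_\nu,\qquad R_\nu=\Gamma_\nu(z_j)\Big[4\theta\,y_m\,A_{\nu m}(z_{j-1})+\frac{P_{\nu m}}{\Lambda M}\Big],\tag{6}$$

where $m=m_\nu(z_j)$ and $y_m=\langle u^\nu_m,z_j\rangle$. We set $R_\nu=0$ if $m=\infty$. At a leaf we use the conventions $A_{\nu m}=1$ and $P_{\nu m}=0$. By (P2) and (P3), all these functions are smooth. The unscaled hard function is

$$g(x)=\tfrac12\|x\|^2-s_h^2P_o .\tag{7}$$

Three remarks explain the construction.

1) Along each $u_k$, the function $\frac12\|z\|^2-\sum_k\varphi(y_k)$ has a shallow well at $0$ and a deep well at $1$. Its gradient is $G$, so the gate opens only where this gradient is small.

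2) Inside the gate, a push of strength $4\theta$ carries coordinate $m$ out of its shallow well. At a leaf, this reveals $u_{k+1}$ only to a query near $u_1+\dots+u_k$.

3) At a higher vertex, the push is switched on by the progress of a child. When the parent advances, a fresh child frame takes over the same subspace. The blocks thus behave like the wheels of an odometer, and the number of hidden vectors can far exceed $d$.

### C. Proofs

We use the following standard bound [20]. If $u$ is uniform on the unit sphere of a $p$-dimensional subspace, $\|e\|\le1$ and $t\ge0$, then

$$\Pr[\langle u,e\rangle\ge t]\le\exp(-pt^2/2).\tag{8}$$

We first show that the smoothness constant of $g$ does not depend on $M$ or $d$.

**Lemma 1.** *For all frames, $|P_\nu|\le4M$ and $g(0)-\inf g\le(\Lambda M)^h$. Moreover, $\nabla g$ is $C_0^h$-Lipschitz for an absolute constant $C_0\ge1$.*

*Proof.* On the support of $\chi$, we have $0\le\sum_k\varphi(y_k)\le\sqrt M\|z\|\le3M$. By induction and (P3), $|R_\nu|\le2\theta+4/\Lambda\le1$, so $|P_\nu|\le4M$. Hence $g(0)-\inf g\le8Ms_h^2\le(\Lambda M)^h$.

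For the Hessian, regard everything as a function of $x$, and define

$$[\psi]_\rho=\sup\big(|\psi|+\rho\|\nabla\psi\|+\tfrac12\rho^2\|\nabla^2\psi\|\big).$$

The product rule gives $[\psi_1\psi_2]_\rho\le[\psi_1]_\rho[\psi_2]_\rho$. Also $[\psi]_{\lambda\rho}\le\lambda^2[\psi]_\rho$ for $\lambda\ge1$. Put $\rho_j=\sqrt M s_j$. All implied constants below are absolute.

Let $\nu$ be at level $j$. Suppose a scalar function $w$ has bounded first and second derivatives. By orthonormality, $M^{-1}\sum_kw(y_k)$ then has gradient $O(1/\rho_j)$ and Hessian $O(1/\rho_j^2)$. Since $[\chi]_{\rho_j}=O(1)$, it follows that

$$[\Phi_\nu]_{\rho_j}=O(M),\qquad[A_\nu]_{\rho_j}=O(1).$$

Next, $\Gamma$ is a fixed smooth function of

$$\|G(z)\|^2=\|z\|^2+\sum_k\big((y_k-S(y_k))^2-y_k^2\big).$$

On $\{\|G\|<1/2\}$, this expression has gradient $O(1)$ in $z$ by (P1), and Hessian $O(1)$ by orthonormality. Hence $[\Gamma_\nu]_{s_j}=O(1)$. On the same set, $[y_m]_{s_j}\le3/2$.

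Let $b_j$ be the maximum of $[P_\nu]_{\rho_j}/M$ over level $j$, with $b_0=0$. For $j\ge2$ we have $s_j=\sqrt\Lambda\,\rho_{j-1}$, so

$$[A_{\nu m}]_{s_j}=O(1),\qquad[P_{\nu m}/(\Lambda M)]_{s_j}\le b_{j-1}.$$

Both bounds also hold at a leaf. Thus $[R_\nu]_{s_j}=O(1+b_{j-1})$, and passing from scale $s_j$ to $\rho_j$ costs a factor of at most $M$. We obtain $b_j=O(1+b_{j-1})$. Finally, $\|\nabla^2g\|\le1+2b_h\le C_0^h$. ∎

Next we show that a small gradient requires full progress at the root.

**Lemma 2.** *If $\|\nabla g(x)\|<\theta$, then $A_o(z_h)=1$.*

*Proof.* Fix such an $x$. Call a vertex $\nu$ at level $j$ *active* if, when the blocks above $j$ are frozen at their values in $x$,

$$g=\tfrac12\sum_{l\le j}\|x^{(l)}\|^2-s_j^2\big(P_\nu+\kappa A_\nu\big)+\text{const}\quad\text{for some }|\kappa|\le M/256 .$$

The root is active, with $\kappa=0$.

Let $\nu$ be active. Drop the subscript $\nu$ and write $z=z_j$. The gradient of $g$ in block $j$ is $s_jw$, where

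$$w=z-\nabla\Phi(z)-\kappa\nabla A(z)-\nabla_zR .$$

Since $s_j\ge1$, we have $\|w\|<\theta$.

*Step 1: $\|z\|<2\sqrt M$.* Otherwise $\|G\|\ge\sqrt M$ by (P1), so $R$ vanishes nearby. Since $\langle\nabla\chi,z\rangle\le0$ and $\varphi\ge0$, we have $\langle\nabla\Phi,z\rangle\le\sqrt M\|z\|$. Also $\|\nabla A\|\le(2+32)/\sqrt M$. Therefore

$$\langle w,z/\|z\|\rangle\ge2\sqrt M-\sqrt M-\tfrac{34}{256}\sqrt M>\theta,$$

a contradiction.

*Step 2: $\|G\|<1/8$.* By Step 1, $\chi=1$ near $z$, so $z-\nabla\Phi=G$. Moreover,

$$\kappa\nabla A=\sum_kc_ku_k,\qquad|c_k|\le\frac M{256}\cdot\frac{32}M=\frac18,$$

and $c_k=0$ unless $y_k\in[1/2,3/4]$. In that interval, $|\langle G,u_k\rangle|=1-y_k\ge1/4$. Hence $\|\kappa\nabla A\|\le\|G\|/2$.

By (P2), (P3) and Lemma 1,

$$\|\nabla_zR\|\le32(2\theta+4/\Lambda)+4\theta=\tfrac1{64}+68\theta .$$

So $\|G\|/2<1/64+69\theta$, which gives $\|G\|<1/8$. It follows that $\Gamma=1$ near $z$, that no $y_k$ lies in $[1/2,3/4]$, and that $\nabla A(z)=0$.

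*Step 3: descent in the tree.* Suppose $A_\nu(z)\ne1$. Then $m<\infty$, since otherwise every $y_k$ would exceed $3/4$. By Step 2 and (5),

$$-\theta<\langle w,u_m\rangle=y_m-S(y_m)-4\theta A_{\nu m}\le3\theta-4\theta A_{\nu m}.$$

Hence $A_{\nu m}\ne1$. In particular, $\nu$ is not a leaf. Since $\Gamma_\nu(z)=1$, formula (6) shows that $\nu m$ is active, with $\kappa=4\theta\Lambda My_m$. Indeed, $|\kappa|\le2\theta\Lambda M=M/256$.

Thus every active vertex with $A\ne1$ has an active child with $A\ne1$. The tree is finite, so $A_o(z_h)=1$. ∎

Now choose all frames independently and uniformly. Call a leaf *early* if it is reached from the root using only child indices in $\{1,\dots,N\}$. The *checkpoints* are the $N^h$ points

$$p_k^\nu=u_1^\nu+\dots+u_k^\nu\in E_1,\qquad\nu\text{ early},\quad1\le k\le N .$$

The next lemma shows that a successful algorithm visits all of them.

**Lemma 3.** *Suppose every block has dimension at least $D>M$, where*

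$$(Q+1)\,hM\exp\Big(-\frac{(D-M)\theta^2}{18M}\Big)\le\frac18 .\tag{9}$$

*Fix a deterministic algorithm that makes at most $Q$ queries to $g$. With probability at least $7/8$, the following holds: if its output satisfies $\|\nabla g\|<\theta$, then every checkpoint is within $1/4$ of the $E_1$-component of some query.*

*Proof.* Treat the output as one more query. We compare the true run with a simulated run, extending the algorithm arbitrarily to inconsistent answers.

*The simulation.* Each vertex $\nu$ has a counter $k_\nu$, initially $0$. Its first $k_\nu$ vectors are *revealed*, and the rest are *hidden*. A vertex is *complete* if $k_\nu>N$. The simulator uses the formulas of Section III-B with every hidden vector replaced by zero. These formulas still define smooth functions. It handles a query in four steps.

1. It traces a path from the root. A vertex $\nu$ at level $j$ is *open* if $\|G_\nu(z_j)\|\le1/4$ and $m=m_\nu(z_j)<\infty$. From an open non-leaf the path moves to $\nu m$. Otherwise it stops.
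2. If the path ends at an open leaf $\nu$ with $m=k_\nu+1$, it reveals the next vector of $\nu$.
3. While some non-leaf $\nu$ has $k_\nu<M$ and its child number $k_\nu+1$ is complete, it reveals the next vector of $\nu$.
4. It answers the query using the vectors now revealed.

Call a query *bad* if some vertex on its path, at a level $j$ with $\|z_j\|\le3\sqrt M$, has a vector $u$ that was hidden before the query and satisfies $\langle u,z_j\rangle\ge\theta$.

*Bad queries are unlikely.* In the simulation, each query, its path, and each decision to reveal are determined by the vectors already revealed. Given this history, a hidden vector is uniform on the unit sphere of the complement, in its block, of the revealed part of its frame. That complement has dimension at least $D-M$. A path involves at most $hM$ vectors. By (8) and (9), with probability at least $7/8$ no query is bad. Assume this event from now on.

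*The two runs agree.* We check that the function used in step 4 equals $g$ near each query. Consider a vertex $\nu$ at level $j$ on the path.

If $\|z_j\|>3\sqrt M$, then $\Phi_\nu$, $A_\nu$ and $\Gamma_\nu$ vanish nearby in both versions, and the path stops. Otherwise, all previously hidden coordinates stay below $\theta$ near $z_j$. By (5), replacing any of these vectors by zero does not change $\Phi_\nu,G_\nu,\Gamma_\nu,A_\nu$ or $m_\nu$ there. By (P2) and (P3), only vertices on the path then contribute to either function near the query.

It remains to check the term $y_mA_{\nu m}$ at an open vertex. Here $m\le k_\nu+1$. If $u^\nu_m$ is still hidden after step 3, then $\nu$ is not a leaf and $\nu m$ is not complete. This child lies on the path. So near the query, either its cutoff vanishes or at most $N$ of its terms $H(4y_k-2)$ are nonzero. In both cases $A_{\nu m}=0$ nearby, and the term vanishes in both versions.

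By induction on the queries, the true and simulated runs coincide.

*Every checkpoint is visited.* Suppose the output satisfies $\|\nabla g\|<\theta$. By Lemma 2, $A_o(z_h)=1$. Thus $\|z_h\|\le3\sqrt M$, and more than $N$ root coordinates exceed $1/2$. The output is not a bad query, so the root was complete before it.

By step 3, the first $N$ children of a complete non-leaf are complete. Hence every early leaf $\nu$ was complete before the output. For $1\le k\le N$, the vector $u^\nu_{k+1}$ was revealed in step 2, by a query with $k_\nu=k$ and $m=k+1$. At that query $y_1,\dots,y_k>1/2$, so the simulated residual was $z_1-p_k^\nu$. Its norm was at most $1/4$, and $z_1=x^{(1)}$. ∎

*Proof of Theorem 1.* Put

$$C_1=\frac{8\Lambda C_0}{\theta^2},\qquad N=\Big\lfloor\frac{K^{1/h}}{C_1}\Big\rfloor,\qquad D=\Big\lfloor\frac d{2h}\Big\rfloor .$$

Take $C\ge32C_1$. By (4), $N\ge1$, and so

$$M\le K^{1/h},\qquad hM\le M^h\le K,\qquad N^h\ge\frac K{(2C_1)^h}\ge\frac{16K}{C^h}.\tag{10}$$

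Give $E_2,\dots,E_h$ dimension $D$, and give $E_1$ the remaining dimension, which is at least $d/2$. For a large enough absolute $C$, conditions (4) and (10) imply $D-M\ge(C/4)M\ln(QK)$, and hence (9). They also imply $d\ge\max\{6M,\,16\ln Q,\,150\}$.

*Scaling.* Define

$$\ell=\frac{2C_0^h}\theta\Big(r+\frac\epsilon L\Big),\qquad f(x)=\frac{2\epsilon\ell}\theta\,g(x/\ell).$$

By Lemma 1, $\nabla f$ is Lipschitz with constant $2\epsilon C_0^h/(\theta\ell)\le L$, and

$$f(0)-\inf f\le\frac{4C_0^h}{\theta^2}(2\Lambda N)^h\,\frac\Delta K\le(C_1N)^h\frac\Delta K\le\Delta .$$

Thus $f\in\mathcal F$. Moreover, $r/\ell\le1/4$, and $\|\nabla f(x)\|\le\epsilon$ implies $\|\nabla g(x/\ell)\|<\theta$.

Fix the seed, and divide all queries and decoded points by $\ell$. Outside the exceptional event of Lemma 3, the event in the theorem implies the following. For some string of length at most $dN^h/16$, every checkpoint is within $1/2$ of the $E_1$-component of a decoded point.

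*Counting.* Fix a string. The $E_1$-components of its decoded points form a set $Y$ of at most $Q$ points, which does not depend on the frames.

Expose the vectors $u_k^\nu$ of the early leaves one at a time, in order within each frame. Fix $w\in Y$, and put $p_0^\nu=0$. If $\|w-p_k^\nu\|\le1/2$, then $u_k^\nu$ is within $1/2$ of $w-p^\nu_{k-1}$, a vector that is already determined. This forces

$$\Big\langle u_k^\nu,\frac{w-p_{k-1}^\nu}{\|w-p_{k-1}^\nu\|}\Big\rangle\ge\frac{\sqrt3}2 .$$

Conditionally, $u_k^\nu$ is uniform on the unit sphere of a subspace of dimension at least $d/2-M\ge d/3$. By (8), the conditional probability that some $w\in Y$ is within $1/2$ of $p_k^\nu$ is at most $Qe^{-d/8}\le e^{-d/16}$. So $Y$ is close to all checkpoints with probability at most $e^{-dN^h/16}$.

There are at most $2^{1+dN^h/16}$ strings. The union bound gives

$$2\exp\big(-(1-\ln2)\,dN^h/16\big)\le\tfrac18 .$$

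Adding the $1/8$ from Lemma 3 and averaging over the seed proves the theorem. ∎

*Proof of Corollary 1.* Under the distribution of Theorem 1, the transcript is longer than $dK/C^h$ with probability at least $1/4$. So for some $f$, its expected length is at least $dK/(4C^h)$.

For the first bound, take $h=\lceil2/\gamma\rceil$. For the second, take $h=\lceil2\ln K/\ln\ln K\rceil$, which gives $K^{1/h}\le\sqrt{\ln K}$ and $C^h=K^{O(1/\ln\ln K)}$. In both cases (4) holds for large $K$. ∎

*Proof of Corollary 2.* The messages of node $i$ have total length at most $bT$ and determine $x_{i,0},\dots,x_{i,T}$. All messages together therefore cover the run within $0$. On the event in part 2, the messages of node $1$ alone cover it within $r$. Apply Theorem 1 in each case. ∎

## IV. A Matching Algorithm

We now show that the lower bound is attained. The ingredients are standard: normalized gradient steps, and the coding of increments used in quantized gradient descent [12], [13], [21].

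We use the volume bound on nets [22, Section 4.2]: every subset of a ball of radius $\rho$ in $\mathbb R^d$ contains a $\delta$-net with at most $(1+2\rho/\delta)^d$ points.

**Algorithm:** Net-Coded Descent, run by node $1$.

**Initialization:**

1. Set $t=0$ and $x_0=\hat x=0$. Fix a $\frac12$-net $\mathcal N_1$ of the unit sphere with at most $5^d$ points. If $r\ge\epsilon/L$, also fix an $\frac r4$-net $\mathcal N_2$ of the ball of radius $3r/2$ about the origin, with at most $13^d$ points.

**Main Loop:**

2. (Gradient) Obtain $v_t$ with $\|v_t-\nabla f(x_t)\|\le\epsilon/8$. If $\|v_t\|\le3\epsilon/4$, output $x_t$ and stop.
3. (Step) Choose $q_t\in\mathcal N_1$ within $1/2$ of $v_t/\|v_t\|$. Set $x_{t+1}=x_t-\frac\epsilon{2L}q_t$.
4. (Publication) If $r<\epsilon/L$, send the index of $q_t$. If $r\ge\epsilon/L$ and $\|x_{t+1}-\hat x\|>r$, send the index of some $w\in\mathcal N_2$ within $r/4$ of $x_{t+1}-\hat x$, and set $\hat x\leftarrow\hat x+w$.
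5. Increase $t$ by one and return to Step 2.

**Theorem 2.** *Let $f\in\mathcal F$. The algorithm outputs an $\epsilon$-stationary point after at most $8L\Delta/\epsilon^2$ steps.*

1. *If all nodes hold $f$, it is $r$-public, makes at most $8L\Delta/\epsilon^2+1$ queries, and sends at most $48dK$ bits.*
2. *Suppose instead that each $f_i$ is $L$-smooth and $\|\nabla f_i(0)\|\le\zeta$ for a known $\zeta$. If every message is heard by all nodes, the algorithm has a $0$-public implementation that sends*
$$O\big(nd\,[L\Delta/\epsilon^2+\log(2+\zeta/\epsilon)]\big)$$
*bits. On a connected network with local broadcasts, relaying multiplies this by at most $n$.*

*Proof.* In Step 3, $\langle q_t,v_t\rangle\ge\frac78\|v_t\|$. Hence $\langle q_t,\nabla f(x_t)\rangle\ge\frac{21}{32}\epsilon-\frac18\epsilon\ge\frac\epsilon2$. By smoothness,

$$f(x_{t+1})\le f(x_t)-\frac{\epsilon^2}{4L}+\frac{\epsilon^2}{8L}.$$

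So there are at most $8L\Delta/\epsilon^2$ steps, and the path has length at most $4\Delta/\epsilon$. At the output, $\|\nabla f\|\le7\epsilon/8$.

For part 1, node $1$ takes $v_t=\nabla f(x_t)$. If $r<\epsilon/L$, it sends at most $16K$ messages of $3d$ bits, and these determine every iterate.

If $r\ge\epsilon/L$, then by induction $\|x_t-\hat x\|\le r$ at every query. After a step this distance is at most $3r/2$, so Step 4 is well defined. Each message is preceded by a path length of more than $3r/4$ since the previous message or the start. Hence there are at most $16\Delta/(3\epsilon r)\le32K/3$ messages, of $4d$ bits each.

For part 2, take $r=0$, so that all nodes know $x_t$. Each node maintains a public estimate within $\epsilon/8$ of $\nabla f_i(x_t)$, and $v_t$ is the average of these estimates. The first estimate comes from a net with at most $(1+16\zeta/\epsilon)^d$ points. After a step, the new gradient is within $5\epsilon/8$ of the old estimate, so the correction comes from a net with at most $11^d$ points. Each step thus costs $O(d)$ bits per node. ∎

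Note that Corollary 1 and Theorem 2 together determine the optimal cost for identical objectives. If $Q\ge8L\Delta/\epsilon^2+1$, $K\ge K_\gamma$ and $d\ge K^\gamma\ln(QK)$, it is

$$\Theta_\gamma\Big(d\,\min\Big\{\frac{L\Delta}{\epsilon^2},\frac\Delta{\epsilon r}\Big\}\Big)\ \text{bits}.$$

A private copy therefore saves more than a constant factor only if it may move much farther than $\epsilon/L$ from the public points.

Some limit on $Q$ is necessary. Running the algorithm with accuracy $\epsilon/2$ shows that an $\epsilon/2$-stationary point lies within $8\Delta/\epsilon$ of the origin. A fixed $\epsilon/(2L)$-net of that ball thus contains an $\epsilon$-stationary point. Querying the whole net takes at most $(1+32L\Delta/\epsilon^2)^d$ queries and no bits. On the other hand, when $K$ is large and at most polynomial in $d$, Corollary 1 applies up to $Q=\exp(d^{1-\delta})$ for every fixed $\delta\in(0,1)$.

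## V. Conclusion

We showed that evaluating gradients at compressed iterates has a communication cost of its own, which remains when the local objectives are identical. For large $K$ and $d\ge K^\gamma\ln(QK)$, an algorithm with at most $Q$ exactly public queries needs $\Omega(dL\Delta/\epsilon^2)$ bits in the worst case. A constant number of bits per coordinate and step attains this order. We also found how the cost falls when queries may deviate from the public points.

Three questions remain open. First, in polylogarithmic dimension our bounds differ by a factor $K^{o(1)}$, and we have not tried to reduce the large constant $C$. Second, for different local objectives the bounds match only on a fixed network and up to the cost of the initial gradients, so they do not settle the dependence on $n$ or on the topology. Third, the hard function relies on nonconvex wells and gives no bound for convex objectives.
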